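# Beyond Periodic Eigenvectors: Twisted Fourier Modes of Temporal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which Fourier modes of a periodically evolving graph can return after one period with the opposite sign. The question comes from the Evolving Graph Fourier Transform (EFT), which follows each Laplacian eigenvector around a ring of time steps and treats the result as periodic. For every connected graph, we prove that the edge weights with a repeated eigenvalue have codimension at least two. Every such weighting is a limit of conical intersections at which only one prescribed gap closes. Hence the sign changes possible in any convex open region of weights are generated exactly by the gaps that close in it, with no transversality hypothesis. We classify the possible sign changes for all graphs and show that a long random evolution is asymptotically uniform among them. Only paths admit none. A mode that changes sign carries half-integer temporal frequencies, and we correct EFT accordingly at the same cost.

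## 1 Introduction

Spectral methods for temporal graphs combine a transform along the vertices with a transform along time. When the edges evolve, the vertex basis evolves too. The EFT of Bastos et al. (2024) expands each snapshot in its own Laplacian eigenbasis and applies the discrete Fourier transform (DFT) to each coefficient. Time is modelled as a ring, and the analysis assumes simple eigenvalues.

The DFT presumes that an eigenvector followed around the ring returns to itself. This can fail on three vertices. Take a triangle with one edge missing, and gradually move the missing edge from $12$ to $13$ to $23$ and back. The spectrum stays simple, while the Fiedler vector moves as
$$\mathbf e_1-\mathbf e_2\ \to\ \mathbf e_1-\mathbf e_3\ \to\ \mathbf e_2-\mathbf e_3\ \to\ \mathbf e_2-\mathbf e_1 .$$
We call such a mode *twisted*. Neither finer sampling nor a sign convention removes the mismatch.

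We therefore ask: **given the edges that may be present and the range of their weights, which sets of modes can be twisted?** A twist certifies that two eigenvalues meet somewhere inside the loop. The converse is false for general matrix families, and Laplacians on a fixed edge set can violate the transversality hypothesis normally used to obtain it. We show that it holds for them nevertheless.

Our contributions are as follows:

- We prove a non-crossing rule for the Laplacians of any connected graph, and show that every degeneracy produces twists in arbitrarily small loops (Theorems 1 and 2).
- We classify the twists of every connected graph and find their limiting distribution under random evolution (Theorems 3 and 4).
- We correct EFT for twisted modes. As the number $T$ of samples per period grows, the temporal error of the corrected transform is $O(1/T)$, while that of EFT stays bounded away from zero (Theorem 5).

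## 2 Related Work

**Spectral Transforms and Sign Ambiguity:** Loukas and Foucard (2016) and Grassi et al. (2017) developed the joint time-vertex transform for a fixed graph, which EFT extends to evolving edges. Lim et al. (2023) treat eigenvector signs in graph learning. Dym et al. (2024) show that continuous canonicalization is impossible for several group actions. We decide, for each graph and each mode, whether a continuous sign convention exists.

**Eigenvalue Crossings:** Real symmetric matrices with a repeated eigenvalue have codimension two (von Neumann and Wigner, 1929). Eigenvectors change sign around a conical intersection (Herzberg and Longuet-Higgins, 1963), and a sign change forces a degeneracy (Longuet-Higgins, 1975). Berry and Wilkinson (1984) and Dieci and Pugliese (2009) develop this picture. Transferring it to a restricted family usually requires the strong Arnold hypothesis (Arnold, 1972; Colin de Verdière, 1988). Kurasov et al. (2026) exhibit a sign change on a two-edge metric graph by varying its vertex conditions.

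**Spectra of Weighted Laplacians:** Poignard et al. (2017) prove that generic weights give a simple spectrum. Pineda Montoya et al. (2026) prove that generic nonconstant eigenvectors have distinct coordinates, which covers the case $J=\emptyset$ of the nonvanishing in our Lemma 1. Genericity concerns a single snapshot and does not by itself exclude crossings during an evolution. Deriving genericity from irreducibility is an idea used by Alon (2022) for metric graphs.

Fallat et al. (2024) find the possible multiplicity lists for paths, stars, complete graphs and graphs on at most four vertices. Catral et al. (2026) develop a transversality condition for that problem. The restrictions in Theorem 3 are classical, including the one for cycles (van Moerbeke, 1976), and our use of three branches of a tree follows Parter (1960). To our knowledge, Theorems 1 and 2 and the resulting classification of twists are new.

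## 3 Preliminaries

**Weighted Laplacians:** Let $G=(V,E)$ be a connected simple graph with $N\ge3$ vertices. For $e=ij$ put $b_e=\mathbf e_i-\mathbf e_j$, and for $w\in\mathbb R^E$ put
$$L(w)=\sum_{e\in E}w_e\,b_eb_e^\top .$$
This is the combinatorial Laplacian, which underlies the Dirichlet form of Bastos et al. (2024). Its eigenvalues are $\lambda_1\le\dots\le\lambda_N$. Let $\mathcal W=(0,\infty)^E$ and
$$\Sigma_k=\{w\in\mathcal W:\lambda_k(w)=\lambda_{k+1}(w)\},\qquad \Sigma=\bigcup_k\Sigma_k .$$
For $\Omega\subseteq\mathcal W$, the gaps that *close* in $\Omega$ form the set $\mathcal C(\Omega)=\{k:\Sigma_k\cap\Omega\ne\emptyset\}$.

**Twist:** A *loop* is a continuous map $\gamma:[0,1]\to\mathcal W\setminus\Sigma$ with $\gamma(0)=\gamma(1)$. Choose real unit eigenvectors $u_k(s)$ continuously along it. Its *twist* $\tau\in\mathbb F_2^N$ is defined by
$$u_k(1)=(-1)^{\tau_k}u_k(0).$$
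The twist is invariant under homotopy in $\mathcal W\setminus\Sigma$ and additive under concatenation. Let $\mathrm{Tw}(\Omega)$ be the set of twists of loops in $\Omega$. Allowing edges to appear and disappear gives no twists beyond $\mathrm{Tw}(\mathcal W)$, since a small constant can be added to all weights.

**Conical Points:** Suppose $\lambda_k(w)=\lambda_{k+1}(w)$ has multiplicity exactly two. Near $w$, choose a smooth orthonormal frame $Y$ of the corresponding spectral subspace and write
$$Y^\top LY=\begin{pmatrix}z_0+z_1&z_2\\ z_2&z_0-z_1\end{pmatrix},\qquad z=(z_1,z_2).$$
Gap $k$ closes exactly where $z=0$. At $w$, the derivative of this matrix in $w_e$ is $c_ec_e^\top$, where $c_e=Y^\top b_e$.

We call $w$ *transversal* for gap $k$ if three of the $c_e$ are pairwise linearly independent. The $c_ec_e^\top$ then span the symmetric $2\times2$ matrices, so $z$ is a submersion. We call $w$ *diabolical* if, in addition, all other eigenvalues are simple.

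When $z$ has polar angle $\theta$, the two eigenvectors make angles $\theta/2$ and $\theta/2+\pi/2$ in the frame $Y$. So there are arbitrarily small loops near a diabolical point that twist modes $k$ and $k+1$ and no others.

**Common Notations:** The vector $\delta_k\in\mathbb F_2^N$ has ones exactly in positions $k$ and $k+1$. Matrix norms are operator norms. A polynomial is *multi-affine* if it has degree at most one in each variable.

## 4 Theoretical Framework: A Topological Perspective

We first describe the set $\Sigma$ that loops must avoid. All proofs are in Appendix A.

For $J\subseteq E$, let $P_J$ be the orthogonal projection onto
$$H_J=\{u\perp\mathbf 1:\ b_e^\top u=0\text{ for all }e\in J\},$$
and let $A_J(w)=P_JL(w)|_{H_J}$. This operator describes the graph with the edges in $J$ made infinitely heavy.

**Lemma 1 (Edge polynomials).** *If $P_Jb_g\ne0$, there is a nonzero polynomial $R_{J,g}$ that vanishes at $w\in\mathbb R^E$ exactly when $A_J(w)$ has an eigenvector orthogonal to $b_g$. It involves neither $w_g$ nor any $w_e$ with $P_Jb_e=0$.*

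**Lemma 2 (Non-crossing rule).** *The semialgebraic set $\Sigma$ has dimension at most $|E|-2$. For every $w\in\mathcal W\setminus\Sigma$ and almost every $w'\in\mathcal W$, the segment $[w,w']$ avoids $\Sigma$.*

Thus an arbitrarily small perturbation of the existing edges makes the snapshot spectrum simple at all times simultaneously. The next result is the main step.

**Theorem 1 (Density of diabolical points).** *For every connected graph and every $k$, the diabolical points for gap $k$ are dense in $\Sigma_k$.*

In particular, a nonempty $\Sigma_k$ has codimension exactly two near each of its points, and closing one gap never forces another to close. This yields a converse to the Longuet-Higgins criterion.

**Theorem 2 (Twists of a region).** *For every nonempty convex open $\Omega\subseteq\mathcal W$,*
$$\mathrm{Tw}(\Omega)=\operatorname{span}_{\mathbb F_2}\{\delta_k:\ k\in\mathcal C(\Omega)\}.$$

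For example, suppose a connected weighted graph has $d$ distinct Laplacian eigenvalues. Then fluctuations in any sufficiently small box around its weights produce exactly $2^{N-d}$ twists.

## 5 Classifying the Twists of a Graph

We now let the weights range over all of $\mathcal W$.

**Theorem 3 (Classification).** *The gaps that can close and the possible twists are as follows.*

| Graph | $\mathcal C(\mathcal W)$ | Possible sets of twisted modes | Number |
|---|---|---|---|
| path | $\emptyset$ | only the empty set | $1$ |
| cycle | even $k$ in $[2,N-1]$ | unions of pairs $\{2j,2j+1\}$ | $2^{\lfloor (N-1)/2\rfloor}$ |
| other bipartite | $\{2,\dots,N-2\}$ | even-size subsets of $\{2,\dots,N-1\}$ | $2^{N-3}$ |
| other non-bipartite | $\{2,\dots,N-1\}$ | even-size subsets of $\{2,\dots,N\}$ | $2^{N-2}$ |

By Theorem 1, the second column also determines every realizable multiplicity list with one double eigenvalue and all others simple.

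**Corollary 1 (Sign conventions).** *A real unit eigenvector $u_k(w)$ can be chosen continuously on $\mathcal W\setminus\Sigma$ if and only if $k=1$, or $G$ is a path, or $k=N$ and $G$ is bipartite.*

Twists are also typical of long evolutions.

**Theorem 4 (Random evolutions).** *Let $\nu$ be a probability measure with a positive density on a convex open $\Omega\subseteq\mathcal W$. Join $m\ge3$ independent samples from $\nu$ cyclically by segments. This is almost surely a loop. There is $\rho=\rho(G,\nu)<1$ such that its twist satisfies*
$$\left|\Pr(\tau=\sigma)-2^{-|\mathcal C(\Omega)|}\right|\le\rho^{\,m-2}\qquad\text{for all }\sigma\in\mathrm{Tw}(\Omega).$$

For $\Omega=\mathcal W$ and a non-bipartite graph other than a cycle, the probability that every mode returns to itself tends to $2^{-(N-2)}$.

## 6 Constructing a Twisted Evolving Fourier Transform

Let $\gamma$ be a Lipschitz loop with twist $\tau$, and let $\kappa$ be a Lipschitz constant of $U(s)=[u_1(s),\dots,u_N(s)]$. Sample $T$ snapshots $L_{G_t}=L(\gamma(t/T))$, where $T\ge3$ and $T>\kappa$. With $L_T$ the Laplacian of the time ring, the joint Laplacian is
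$$L_{\mathcal J}=L_T\otimes I+\bigoplus_{t=0}^{T-1}L_{G_t}.$$
For a signal $X=(X_t)$, read $\tau_k$ as $0$ or $1$ and define
$$\boxed{(\Psi_\tau X)(k,j)=\frac1{\sqrt T}\sum_{t=0}^{T-1}e^{-i\omega_{k,j}t}\,u_k(t/T)^\top X_t,\qquad \omega_{k,j}=\frac{2\pi}{T}\Big(j+\frac{\tau_k}2\Big)}$$
for $0\le j<T$. This transform is unitary. The EFT $\Psi_D$ uses the frequencies $2\pi j/T$ for every mode, with some choice of sign for each sampled eigenvector.

**Theorem 5 (Half-integer frequencies).**

*(a) The twisted transform satisfies*
$$\big\|\Psi_\tau(L_T\otimes I)\Psi_\tau^*-\operatorname{diag}(2-2\cos\omega_{k,j})\big\|\le 2\kappa/T .$$

*(b) If $\tau\ne0$, then for every choice of signs,*
$$\big\|\Psi_D(L_T\otimes I)\Psi_D^*-\operatorname{diag}(2-2\cos(2\pi j/T))\big\|\ge 2-\kappa^2/(2T^2).$$

*(c) Let $L_T^{(\tau_k)}$ be $L_T$ with its two wrap-around entries multiplied by $(-1)^{\tau_k}$. Suppose the range of $\lambda_k$ along $\gamma$ is at distance at least $4+\eta$ from the ranges of the other eigenvalues, where $\eta>0$. Then the eigenvalues of $L_{\mathcal J}$ with indices $(k-1)T+1,\dots,kT$ are within $(1+4/\eta)\kappa^2/T^2$ of the ordered eigenvalues of*
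$$L_T^{(\tau_k)}+\operatorname{diag}_t\lambda_k(\gamma(t/T)).$$

Part (c) shows that the shift is present in the exact joint spectrum. It is the graph analogue of the half-integer quantization around a molecular conical intersection. Part (b) does not contradict the bound of Bastos et al. (2024), which is informative only when the total change of the graph is small compared with its eigengaps.

### 6.1 Implementation Details

Choose signs successively so that the overlaps $u_k(t/T)^\top u_k((t+1)/T)$ are positive for $t<T-1$. Mode $k$ is twisted exactly when the overlap between its last and first samples is negative. In that case, multiply its coefficients by $e^{-i\pi t/T}$ before the FFT. The extra cost is $O(N^2T)$, so the total remains $O(N^3T+NT\log T)$.

## 7 Examples and Discussion

**A rotating triangle:** Give the three edges the weights $3+2\cos(2\pi s+2\pi j/3)$, $j=0,1,2$. Every snapshot has spectrum $\{0,6,12\}$, and the last two eigenvectors rotate uniformly through the angle $\pi$. By Theorem 5(c), the middle band of $L_{\mathcal J}$ is $8-2\cos(\pi(2j+1)/T)$ up to $3\pi^2/T^2$. Near the centre of the band, integer frequencies miss these values by order $1/T$.

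**Failure of transversality:** On the four-cycle with unit weights, the vectors $c_e$ for the eigenvalue $2$ lie on two orthogonal lines. So $z$ is not a submersion, and first-order perturbation theory does not decide whether twists occur. Theorem 2 shows that they occur in every neighbourhood.

**Nearby families behave differently:** The family $\left(\begin{smallmatrix}s&t^2\\t^2&-s\end{smallmatrix}\right)$ has an isolated degeneracy and no twist. The *normalized* Laplacian of the four-cycle has a double eigenvalue on the whole hypersurface $w_1w_3=w_2w_4$, so Lemma 2 fails for it. The *signed* Laplacian of the four-cycle with one negative edge has two double eigenvalues on the plane $w_1=w_3$, $w_2=w_4$. Unit weights are transversal for both, so near that point the two gaps close only together, and Theorem 1 fails.

## 8 Conclusion

For combinatorial Laplacians, the gaps that close in a convex open region of weights determine exactly which modes can change sign there. This gives a classification for all connected graphs and a simple correction to EFT. The examples above show that normalized and signed Laplacians need a different statement, and we leave their classification open. We also do not estimate how the rate $\rho$ in Theorem 4 depends on the graph.

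## Appendix A: Theoretical Proofs

### Proof of Lemma 1

Put $\beta_e=P_Jb_e$ and $n=\dim H_J$, so that $A_J=\sum_ew_e\beta_e\beta_e^\top$. In a fixed orthonormal basis of $H_J$, define
$$R_{J,g}=\det[\beta_g,\ A_J\beta_g,\ \dots,\ A_J^{n-1}\beta_g].$$
Up to sign, this is the Vandermonde determinant of the eigenvalues times the product of the coordinates of $\beta_g$ in an orthonormal eigenbasis. So it vanishes exactly when some eigenvector is orthogonal to $\beta_g$, or equivalently to $b_g$. Changing $w_g$ adds to each column a combination of the earlier ones, so $R_{J,g}$ does not involve $w_g$. It remains to show that $R_{J,g}\not\equiv0$.

The polynomial $\chi(x,w)=\det(x-A_J(w))$ is homogeneous of degree $n$, monic in $x$ and multi-affine in $w$. We claim that it is irreducible over $\mathbb R$.

Suppose $\chi=\chi_1\chi_2$ with nonconstant factors. They are homogeneous, and we may take them monic in $x$. Neither is a power of $x$, because $A_J$ is positive definite on $\mathcal W$. So each involves some weight. The weights occurring in $\chi$ are those with $\beta_e\ne0$, and each occurs in exactly one factor.

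These edges form a connected multigraph whose vertices are the components of $(V,J)$. Hence there are two such edges $e,f$ leaving a common component $B$, with $w_e$ in $\chi_1$ and $w_f$ in $\chi_2$. Setting all other weights to zero gives $\chi=x^{n-2}(x-\alpha w_e)(x-\alpha'w_f)$ for constants $\alpha,\alpha'$. Direct expansion gives
$$\chi=x^n-(w_e|\beta_e|^2+w_f|\beta_f|^2)x^{n-1}+w_ew_f\big(|\beta_e|^2|\beta_f|^2-\langle\beta_e,\beta_f\rangle^2\big)x^{n-2}.$$
Comparing the two, $\langle\beta_e,\beta_f\rangle=0$. But an edge joining components $B$ and $B'$ has $\beta=\pm(\mathbf 1_B/|B|-\mathbf 1_{B'}/|B'|)$, so $|\langle\beta_e,\beta_f\rangle|\ge1/|B|$. This proves the claim.

The polynomial $\partial\chi/\partial w_g$ is nonzero and has degree $n-1$ in $x$. By Gauss's lemma it is coprime to $\chi$ in $\mathbb R(w)[x]$, so for generic $w$ they have no common root. An eigenvector orthogonal to $\beta_g$ keeps its eigenvalue as $w_g$ varies, and would give a common root. Hence $R_{J,g}\not\equiv0$. ∎

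### Proof of Lemma 2

For $w\in\Sigma$, a repeated eigenvalue is positive, so its eigenspace lies in $H_\emptyset=\mathbf 1^\perp$. That eigenspace contains a nonzero vector orthogonal to any given $b_g$. Thus all the $R_{\emptyset,g}$ vanish on $\Sigma$.

These polynomials have no nonconstant common factor over $\mathbb C$, because a factor of $R_{\emptyset,g}$ cannot involve $w_g$. Their common complex zero set therefore has dimension at most $|E|-2$, and so does $\Sigma$.

If $w\notin\Sigma$ and $[w,w']$ meets $\Sigma$, then $w'$ lies in the cone over $\Sigma$ with apex $w$. This cone has dimension at most $|E|-1$, so it has measure zero. ∎

### Proof of Theorem 1

We start from a point of $\Sigma_k$ and make three arbitrarily small moves within $\Sigma_k$.

**Step 1: reducing the multiplicity to two.** Let $\lambda=\lambda_i=\dots=\lambda_j$ be the full cluster containing the indices $k,k+1$, and let $K$ be its eigenspace. Suppose $\dim K>2$. The $b_e$ span $\mathbf 1^\perp$, so some $b_e$ has a nonzero projection $c$ onto $K$.

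Add a small $\epsilon$ to $w_e$. The space $K\cap b_e^\perp$ keeps the eigenvalue $\lambda$, and the remaining eigenvalue of the cluster moves to $\lambda+\epsilon|c|^2+O(\epsilon^2)$. Take $\epsilon>0$ if $j>k+1$, and $\epsilon<0$ otherwise. Gap $k$ stays closed and the multiplicity drops by one. Repeating, we reach a point $w^0$ with $\dim K=2$.

**Step 2: reaching a transversal point.** Choose $e,f$ such that $b_e,b_f$ have independent projections onto $K$, and put $H=H_{\{e,f\}}$. Then $\mathbf 1^\perp=K\oplus H$. The quadratic form of $L(w^0)-\lambda$ on $\mathbf 1^\perp$ has radical $K$, so it is nondegenerate on $H$.

Fix $v_1,v_2\in\mathbf 1^\perp$ dual to $b_e,b_f$. For $(x,w)$ near $(\lambda,w^0)$, there is a unique $\xi_i\in v_i+H$ with $(L(w)-x)\xi_i\perp H$. The matrix
$$S_{ij}=\xi_i^\top(L(w)-x)\xi_j$$
is the Schur complement of the $H$-block. Thus $x$ is a double eigenvalue exactly when $S=0$. In that case $\xi_1,\xi_2$ span the eigenspace, and $w\in\Sigma_k$ by continuity of the eigenvalues.

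The derivatives of $\xi_i$ lie in $H$, so
$$\frac{\partial S_{ij}}{\partial w_h}=(b_h^\top\xi_i)(b_h^\top\xi_j),\qquad \frac{\partial S_{ij}}{\partial x}=-\xi_i^\top\xi_j. \tag{1}$$
Write $w'$ for the weights other than $w_e,w_f$. Then
$$S=\begin{pmatrix}w_e-\phi_e&p/q\\ p/q&w_f-\phi_f\end{pmatrix},$$
where $\phi_e,\phi_f$ are rational functions of $(x,w')$. Here $q\ne0$ is the determinant of the $H$-block, and $p$ is the minor obtained by bordering that block with row $v_1$ and column $v_2$. The polynomial $p$ is homogeneous in $(x,w')$. It is multi-affine in $w'$, since each weight multiplies a matrix of rank at most one.

We claim that $p(\lambda,\cdot)\not\equiv0$. Otherwise, homogeneity and $\lambda>0$ give $p\equiv0$. Then $(\phi_e,\phi_f,w')\in\Sigma$ for all nearby $(x,w')$. By (1), $\partial\phi_f/\partial x=|\xi_2|^2>0$, so these points form a hypersurface. This contradicts Lemma 2.

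Now expand $p(\lambda,\cdot)$ about its zero $(w^0)'$ as $\sum_Ia_I\prod_{h\in I}\epsilon_h$. Choose an inclusion-minimal $I$ with $a_I\ne0$. It is nonempty, and for displacements supported on $I$ the polynomial equals $a_I\prod_{h\in I}\epsilon_h$. Pick $g\in I$, set $\epsilon_g=0$, and make the other $\epsilon_h$ with $h\in I$ small and nonzero. At this new point, $p=0$ and $\partial p/\partial w_g\ne0$.

Let $F=\{e,f,g\}$, let $w''$ be the weights outside $F$, and write $p=p_0+w_gp_1$. Near the new point, the equations
$$w_g=-p_0/p_1,\qquad w_e=\phi_e,\qquad w_f=\phi_f$$
define a rational map $(x,w'')\mapsto w(x,w'')\in\Sigma_k$, with double eigenvalue $x$. By (1),
$$(b_g^\top\xi_1)(b_g^\top\xi_2)=p_1/q\ne0 .$$
In the basis $\xi_1,\xi_2$, the functionals $b_e^\top$ and $b_f^\top$ are $(1,0)$ and $(0,1)$, while $b_g^\top$ has two nonzero entries. So all these points are transversal.

**Step 3: opening the other gaps.** Fix a nearby $w''$ at which none of the polynomials $R_{J,h}$ that involve only $w''$ vanishes. This is possible by Lemma 1.

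The curve $w(x)=w(x,w'')$ is rational, so it extends to all but finitely many real $x$, possibly with negative weights. On $\mathbf 1^\perp$, write
$$L(w(x))=A_0+D(x),\qquad D(x)=\sum_{h\in F}w_h(x)b_hb_h^\top,$$
where $A_0\succeq0$ is constant. The characteristic polynomial is divisible by $(y-x)^2$ for $x$ in an interval. It therefore equals $(y-x)^2Q(y,x)$ with $Q\in\mathbb R(x)[y]$ monic.

If the discriminant of $Q$ is not identically zero, or if $Q$ has degree at most one, then $w(x)$ is diabolical for all but finitely many $x$ near $\lambda$, and we are done.

Suppose instead that the discriminant vanishes identically. For all large $x$, the spectrum then contains $x,x,y(x),y(x)$, counted with multiplicity. We obtain a contradiction by letting $x\to\infty$.

The number of eigenvalues of $A_0+D$ above $\|A_0\|$ is at most the number of positive eigenvalues of $D$. The number below $0$ is at most the number of negative eigenvalues of $D$. Since $\operatorname{rank}D\le3$, we have $y(x)\in[0,\|A_0\|]$ for large $x$.

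Let $J\subseteq F$ consist of the edges with $|w_h(x)|\to\infty$, and let $D_J$ be their contribution to $D$. The other weights in $F$ are rational in $x$, so they have finite limits. By Weyl's inequality, two eigenvalues of $D_J$ tend to $+\infty$. In particular $|J|\ge2$.

On $B_J=\operatorname{span}\{b_h:h\in J\}$, the inverse of $D_J$ tends to zero. If $\dim B_J=2$, this follows from the two divergent eigenvalues. If $\dim B_J=3$, the inverse is $\sum_{h\in J}w_h^{-1}\tilde b_h\tilde b_h^\top$, where $(\tilde b_h)$ is the dual basis.

Pass to a sequence $x\to\infty$ along which $y(x)\to y_*$ and an orthonormal pair of $y(x)$-eigenvectors converges. For each such eigenvector $u$, the eigenvalue equation shows that $D_Ju$ is bounded. Hence the $B_J$-component of $u$ tends to zero, and the limit lies in $H_J$.

Apply $P_J$ to the eigenvalue equation and use $P_JD_J=0$. In the limit, $y_*$ is a repeated eigenvalue of $A_J(w^*)$, where $w^*$ consists of $w''$, the limiting weights on $F\setminus J$, and zeros on $J$. Therefore
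$$R_{J,h}(w^*)=0\quad\text{whenever }P_Jb_h\ne0 .$$

The set $F\setminus J$ has at most one edge. If it has an edge $h$ with $P_Jb_h\ne0$, choose that edge. Otherwise $P_J$ annihilates $b_e,b_f,b_g$, and we choose any edge $h$ with $P_Jb_h\ne0$, which exists because $H_J\ne0$. In both cases $R_{J,h}$ involves only $w''$, by Lemma 1. This contradicts the choice of $w''$. ∎

### Proof of Theorem 2

By Lemma 2, any two points of $\Omega\setminus\Sigma$ are joined in $\Omega\setminus\Sigma$ by two segments. Loops can thus be moved to a common base point, so $\mathrm{Tw}(\Omega)$ is a subspace of $\mathbb F_2^N$. For $k\in\mathcal C(\Omega)$, Theorem 1 gives a diabolical point for gap $k$ in $\Omega$, so $\delta_k\in\mathrm{Tw}(\Omega)$.

Conversely, let $\tau\in\mathrm{Tw}(\Omega)$ and put $s_k=\tau_1+\dots+\tau_k$. Suppose $k\notin\mathcal C(\Omega)$, which includes $k=N$. The span of the first $k$ eigenvectors is then a vector bundle over all of $\Omega$. It is orientable because $\Omega$ is contractible. So $u_1\wedge\dots\wedge u_k$ returns to itself along the loop, and $s_k=0$. Hence
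$$\tau=\sum_{k<N}s_k\delta_k=\sum_{k\in\mathcal C(\Omega)}s_k\delta_k .\qquad ∎$$

### Proof of Theorem 3 and Corollary 1

By Theorem 2, it suffices to find $\mathcal C=\mathcal C(\mathcal W)$.

*General restrictions.* Connectedness gives $1\notin\mathcal C$. If $G$ is bipartite, changing signs on one side makes $L(w)$ nonnegative and irreducible, so $N-1\notin\mathcal C$ by Perron–Frobenius. On a path, an eigenvector for a given eigenvalue is determined by its value at one end, so $\mathcal C=\emptyset$.

*Cycles.* Unit weights close every even gap $k\le N-1$. Conversely, let $\lambda_k=\lambda_{k+1}$ and take an eigenvector $u$ vanishing at vertex $N$. It restricts to an eigenvector of the tridiagonal matrix obtained by deleting that vertex. By interlacing, it is the $k$-th one. Sturm oscillation shows that $u(1)u(N-1)$ is nonzero with sign $(-1)^{k-1}$. The eigenvalue equation at vertex $N$ forces this sign to be negative, so $k$ is even.

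*Adding edges.* Let $G'$ be a connected subgraph with a closed gap. By Theorem 1, it has a transversal point for that gap. Give the other edges of $G$ weight zero. Any new vertices contribute only zero eigenvalues, so the double eigenvalue keeps multiplicity two, and $z$ remains a submersion in the weights of $G'$. By the implicit function theorem, $z=0$ can be maintained while the other weights become small and positive. Thus the same gap, counted from the top of the spectrum, closes for $G$. Taking $G'$ to be an odd cycle gives $N-1\in\mathcal C$ for every non-bipartite $G$.

*The middle gaps.* If $G$ is neither a path nor a cycle, it has a spanning tree with a vertex $v$ of degree at least three. It suffices to close each gap $2\le k\le N-2$ on this tree.

Group the branches at $v$ into three nonempty sets with $n_1,n_2,n_3$ vertices, so that $n_1+n_2+n_3=N-1$. Deleting row and column $v$ leaves three positive definite blocks, which can be scaled independently by scaling their edge weights. Choose $0\le j_i<n_i$ with $j_1+j_2+j_3=k-2$. Scale block $i$ so that its $(j_i+1)$-st eigenvalue equals $1$.

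The reduced matrix has at most $k-2$ eigenvalues below $1$, and at least $k+1$ that are at most $1$. Its ordered eigenvalues therefore satisfy $\mu_{k-1}=\mu_k=\mu_{k+1}=1$. Interlacing gives $\lambda_k=\lambda_{k+1}=1$, which completes the table.

Finally, a continuous choice of $u_k$ exists exactly when no loop twists mode $k$. This happens exactly when neither $k-1$ nor $k$ lies in $\mathcal C$, and the table gives Corollary 1. ∎

### Proof of Theorem 4

The polygon avoids $\Sigma$ almost surely, by Lemma 2. At each $w\notin\Sigma$, normalize every unit eigenvector so that its first nonzero entry is positive. Continuing the $k$-th one along $[w,w']$ gives the normalized vector at $w'$ times a sign $\varepsilon_k(w,w')$.

For $a\in\mathbb F_2^N$, let $\mathcal K_a$ be the operator on $L^2(\nu)$ with kernel $\prod_{k:a_k=1}\varepsilon_k(w,w')$. It is self-adjoint with Hilbert–Schmidt norm $1$, and
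$$\mathbb E(-1)^{a\cdot\tau}=\operatorname{tr}\mathcal K_a^m,\qquad |\operatorname{tr}\mathcal K_a^m|\le\|\mathcal K_a\|^{m-2}.$$

Suppose $\|\mathcal K_a\|=1$. Then its only nonzero eigenvalue is a simple $\pm1$, so $a\cdot\tau=0$ almost surely for every even $m$. Any loop in $\Omega$ has the same twist as a sufficiently fine inscribed polygon with an even number of vertices. All nearby polygons have that twist too, and they have positive probability. Hence $a$ annihilates $\mathrm{Tw}(\Omega)$.

Let $\rho<1$ bound $\|\mathcal K_a\|$ for all $a$ that do not annihilate $\mathrm{Tw}(\Omega)$. Fourier inversion gives
$$\Pr(\tau=\sigma)=2^{-N}\sum_a(-1)^{a\cdot\sigma}\,\mathbb E(-1)^{a\cdot\tau}.$$
By Theorem 2, the annihilator has $2^{N-|\mathcal C(\Omega)|}$ elements, and together they contribute $2^{-|\mathcal C(\Omega)|}$. The other terms contribute at most $\rho^{m-2}$ in absolute value. ∎

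### Proof of Theorem 5

Put $U_t=U(t/T)$ and $W=\bigoplus_{t<T}U_t$. We have $\|U_t^\top U_{t+1}-I\|\le\kappa/T$ and $U_0=U_T\operatorname{diag}((-1)^{\tau_k})$. Grouping coordinates by mode gives
$$W^\top(L_T\otimes I)W=\bigoplus_kL_T^{(\tau_k)}+Z,\qquad\|Z\|\le2\kappa/T,$$
since $Z$ is a block cyclic shift with blocks of norm at most $\kappa/T$, plus its transpose. The vectors $(e^{i\omega_{k,j}t})_t$ diagonalize $L_T^{(\tau_k)}$ with eigenvalues $2-2\cos\omega_{k,j}$. This proves (a).

For unit vectors, $u^\top u'=1-|u-u'|^2/2$. Therefore
$$1-\frac{\kappa^2}{2T^2}\le u_k(t/T)^\top u_k((t+1)/T)\le1. \tag{2}$$
If $\tau_k=1$, the product of the $T$ overlaps of mode $k$ around the ring is negative, whatever signs are chosen. So one overlap is at most $-1+\kappa^2/(2T^2)$. After undoing the DFT, the matrix in (b) has an entry equal to one minus this overlap. This proves (b).

For (c), split $W^\top L_{\mathcal J}W$ into the block $M_1$ of mode $k$, the block $M_2$ of all other modes, and a coupling of norm at most $\|Z\|$. Since $0\preceq L_T\otimes I\preceq4I$, the spectrum of $M_1$ lies in $[\min\lambda_k,\ \max\lambda_k+4]$. By Weyl's inequality, $(k-1)T$ eigenvalues of $M_2$ lie at least $\eta$ below this interval, and the rest lie at least $\eta$ above it.

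We use the bound of Mathias (1998): if the spectra of Hermitian $M_1,M_2$ are at distance at least $\eta$, an off-diagonal coupling $C$ moves each ordered eigenvalue of $M_1\oplus M_2$ by at most $\|C\|^2/\eta$. Here this is at most $4\kappa^2/(\eta T^2)$. By (2), $M_1$ differs from $L_T^{(\tau_k)}+\operatorname{diag}_t\lambda_k(\gamma(t/T))$ by at most $\kappa^2/T^2$ in norm. Adding the two errors proves (c). ∎
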